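# A dimension-free law of large numbers for nearest neighbour statistics of log-concave samples

Claude

*Autonomous unpublished manuscript*

Averages of a function of each sample point and its $k$ nearest neighbours obey a law of large numbers, but the standard bounds on their fluctuations grow exponentially with the dimension. We remove the dimension from these bounds when distances are Euclidean and the sampling distribution is log-concave, or within a bounded factor of a log-concave distribution. For fixed $k$ and summands of bounded kurtosis, the standardized average has variance $O(n^{-c})$, where $c>0$ is a very small absolute constant. The bound is uniform over all dimensions and all covariance matrices, and it yields a strong law that also holds in Hilbert space. The exponent $c$ cannot exceed $1/5$, and no dimension-free law holds for mixtures of two Gaussian distributions.

**Keywords:** nearest neighbours; curse of dimensionality; hubness; log-concave distributions; noise estimation

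## 1. Introduction

Let $\mathbb H$ be a Euclidean space $\mathbb R^d$ or a separable Hilbert space. Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent and identically distributed, where $X_i\in\mathbb H$ and the mark $Y_i$ lies in an arbitrary measurable space. Write $F$ for the distribution of $X_i$, and $i(n,\ell)$ for the index of the $\ell$th nearest neighbour of $X_i$ among $X_1,\dots,X_n$. For a measurable real function $h$ and $n>k$, put

$$h_{i,n}=h(Z_i,Z_{i(n,1)},\dots,Z_{i(n,k)})\quad\text{and}\quad H_n=\frac1n\sum_{i=1}^n h_{i,n}.\tag{1.1}$$

The mean, variance and kurtosis of $h_{1,n}$ are denoted by $\mu_n$, $\sigma_n^2$ and $\kappa_n$.

Evans (2008) obtained a strong law for $(H_n-\mu_n)/\sigma_n$ in $\mathbb R^d$ when the kurtosis is bounded. His variance bound contains the largest number of points that can share a nearest neighbour, which is exponential in $d$. He traced this factor to the probability that a new point falls in two given nearest neighbour balls, and left open whether the dependence on $d$ could be reduced. We bound that probability without reference to $d$ for all log-concave distributions.

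A probability measure $F_0$ on $\mathbb H$ is *log-concave* if $F_0(sA+(1-s)B)\ge F_0(A)^sF_0(B)^{1-s}$ for all compact $A,B$ and $0<s<1$. Point masses are excluded as sampling distributions. We say that $F$ satisfies *condition* $\mathrm{LC}(a)$, where $a\ge1$, if

$$a^{-1}F_0\le F\le aF_0\quad\text{for some log-concave }F_0.\tag{1.2}$$

Examples are all Gaussian measures, all products of exponential or logistic distributions, and all densities on a convex body that are within a factor $a$ of the uniform density. Under (1.2), ties between distances have probability zero (lemma 4.1). Our main result is the following.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. If $F$ satisfies $\mathrm{LC}(a)$, and if $0<\sigma_n<\infty$ and $\kappa_n\le\kappa$ for all $n>k$, then for every $n_0>k$,*

$$P\big(|H_n-\mu_n|\le C\sigma_n n^{-c}\ \text{ for all } n\ge n_0\big)\ \ge\ 1-Cn_0^{-c},\tag{1.3}$$

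*where $C$ depends only on $k$, $a$ and $\kappa$. In particular, $(H_n-\mu_n)/\sigma_n\to0$ a.s. If the conditions on $\sigma_n$ and $\kappa_n$ are replaced by $Eh_{1,n}^4\le\kappa$ for all $n>k$, then (1.3) holds with $1$ in place of $\sigma_n$.*

In the next two theorems, $C$ and $c_0\in(0,1)$ are absolute constants.

**Theorem 1.2.** *If $F$ satisfies $\mathrm{LC}(a)$, $n\ge k+3$ and $Eh_{1,n}^4<\infty$, then*

$$\operatorname{var}(H_n)\le Ca^2k\,(k/n)^{c_0/3}\,\big(E(h_{1,n}-\mu_n)^4\big)^{1/2}.\tag{1.4}$$

The last factor equals $\sigma_n^2\kappa_n^{1/2}$. Both theorems rest on a geometric inequality. Let $B(x,r)$ be the closed ball of radius $r$ about $x$, and define

$$\omega(x,z)=F\big(B(x,\|x-z\|)\big)\quad\text{and}\quad p_t(z)=F\{x:\omega(x,z)\le t\}.\tag{1.5}$$

For $0<t<1$ we have $\int p_t\,dF=t$, and $\int p_t^2\,dF$ is the expected measure of the intersection of two balls of measure $t$ with independent random centres. The trivial bound on this quantity is $t$. The cone argument of Stone (1977) gives $\gamma_dt^2$, with $\gamma_d$ exponential in $d$.

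**Theorem 1.3.** *If $F$ satisfies $\mathrm{LC}(a)$, then for all $t>0$,*

$$\int p_t^2\,dF\le Ca^5\,t^{1+c_0}.\tag{1.6}$$

The rate $1/n$ cannot be retained in (1.4), and some restriction on $F$ is needed.

**Proposition 1.4.** *Let $k=1$, let the marks be uniform random signs independent of the points, and let $h_{i,n}=Y_{i(n,1)}$.*

*(i) If $X_1$ has $d$ independent standard exponential coordinates, then $\liminf_{d\to\infty}\operatorname{var}(H_n)\ge n^{-1/5-o(1)}$ as $n\to\infty$.*

*(ii) There are equal mixtures of two centred Gaussian measures on $\mathbb R^{2d}$ for which $\liminf_{d\to\infty}\operatorname{var}(H_n)\ge1/4$ for every $n\ge4$.*

To prove theorem 1.3, we enclose the points $x$ for which $z$ is an unusually close neighbour in a convex set. If this set has large measure, we compare $z$ with random points near its barycentre. A competitor that spends a fraction $\beta$ of its relative entropy on leaning towards $x$ gains an amount of order $\sqrt\beta$ in squared distance, and loses only an amount of order $\beta$. To beat all such competitors, $z$ must be exceptionally close to averages of points of the set, and such points $z$ are rare. Theorem 1.2 then follows from the Efron–Stein inequality, and theorem 1.1 from a blocking argument.

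There is an extensive limit theory for nearest neighbour statistics in fixed dimension, including Bickel & Breiman (1983) and Penrose & Yukich (2003). Finite-sample bounds on deviations from the mean, such as those of Celisse & Mary-Huard (2018), contain Stone's constant. Collins *et al.* (2020) extend Stone's argument to spaces of finite Nagata dimension, a class that excludes infinite-dimensional Hilbert space.

Two kinds of dimension-free result are known. Devroye *et al.* (2017) bound the second moment of the measure of a Voronoi cell independently of $d$, but in the limit $n\to\infty$ with $d$ fixed. Rogers & Wagner (1978) compare a leave-one-out error with the conditional error given the sample. The latter is itself random, so their inequality does not control $H_n-\mu_n$.

In high dimension a few points, called hubs, tend to be neighbours of many others. Newman *et al.* (1983) studied this through iterated limits in $n$ and $d$, Radovanović *et al.* (2010) documented it in data, and Chen (2026) analyses shared neighbours for isotropic Gaussian samples with $d$ proportional to $\log n$. We know of no earlier law of large numbers for (1.1) that is uniform over log-concave distributions and dimensions.

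The analytic input to our proof is a form of the thin-shell theorem (Klartag & Lehec 2025), described in §3. An input of this strength is unavoidable, because theorem 1.2 in turn implies the thin-shell theorem (§4g).

## 2. Applications

### (a) Hubs

Let $N_{j,n}$ be the number of points among $X_1,\dots,X_n$ that have $X_j$ as one of their $k$ nearest neighbours. For an arbitrary distribution in high dimension, $N_{j,n}$ can be of order $n$. Under $\mathrm{LC}(a)$ and for $n\ge k+3$, lemma 4.2 gives

$$E\Big(\max_{j\le n}\frac{N_{j,n}}n\Big)^2\le\frac{EN_{1,n}^2}{n}\le Ca^5k(k/n)^{c_0}.\tag{2.1}$$

For fixed $k$ and $a$, the largest in-degree is therefore at most $n^{1-c_0/3}$ with probability $1-O(n^{-c_0/3})$, whatever the dimension. Condition $\mathrm{LC}(a)$ is preserved by invertible linear maps, so the same is true for any fixed Mahalanobis distance.

### (b) Noise estimation

Suppose that $Y=f(X)+R$, where $f$ is bounded and $R$ is independent of $X$, with $ER=0$ and $ER^{4k}<\infty$. Evans & Jones (2008) estimate $ER^k$ by

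$$\Gamma_n=\frac1n\sum_{i=1}^n\prod_{\ell=1}^k\big(Y_i-Y_{i(n,\ell)}\big).\tag{2.2}$$

By Hölder's inequality, applied conditionally on the points, each summand has fourth moment at most $\kappa=\big(2\sup|f|+2(ER^{4k})^{1/(4k)}\big)^{4k}$. Under $\mathrm{LC}(a)$, theorem 1.1 gives $|\Gamma_n-E\Gamma_n|\le Cn^{-c}$ for all $n\ge n_0$ with probability at least $1-Cn_0^{-c}$. Here $C$ depends only on $k$, $a$ and $\kappa$, and not on the number of explanatory variables.

Integrating out the residuals of the neighbours gives

$$E\Gamma_n=E\prod_{\ell=1}^k\big(R_1+f(X_1)-f(X_{1(n,\ell)})\big).$$

Nearest neighbour distances tend to zero a.s. in a separable space. If $f$ is also continuous, it follows that $\Gamma_n\to ER^k$ a.s. This covers, for example, a Gaussian random function as explanatory variable. The size of the bias does depend on $F$ and $f$.

## 3. The Stein kernel inequality

For a probability measure $\alpha$ on $\mathbb R^d$, let $b_\alpha$ be its barycentre and $\Sigma_\alpha$ its covariance matrix. The norm of a matrix is always the Hilbert–Schmidt norm, and $\preceq$ is the positive semidefinite order.

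**Theorem 3.1.** *Let $X$ have a log-concave distribution $\alpha$ with a density on $\mathbb R^d$, and let $A$ be an invertible matrix. There is a positive semidefinite matrix function $\tau$ such that*

$$E\,(X-b_\alpha)\cdot\Phi(X)=E\operatorname{tr}\big(\tau(X)\,D\Phi(X)\big)\tag{3.1}$$

*for every $C^1$ map $\Phi:\mathbb R^d\to\mathbb R^d$ with bounded derivative, and*

$$E\tau(X)=\Sigma_\alpha,\qquad E\|A\tau(X)A^T\|^2\le2\|A\Sigma_\alpha A^T\|^2.\tag{3.2}$$

This theorem is not ours. The kernel $\tau$ is that of Fathi (2019). To the best of our knowledge, the bound in (3.2) and its proof are due to Chen & Klartag (2026) in the isotropic case and to Letwin (2026) in general. As these are recent preprints, appendix A derives the theorem from published results.

In the rest of this section, $F$ is log-concave with a density on $\mathbb R^d$. We write $\mathrm{KL}(\nu\,|\,F)$ for relative entropy and $F_V$ for $F$ conditioned on $V$, so that $\mathrm{KL}(F_V|F)=-\log F(V)$.

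Our first lemma says that a limited amount of entropy cannot shrink a covariance matrix very much. Related comparisons by optimal transport appear in Eldan & Klartag (2014) and Cordero-Erausquin (2017).

**Lemma 3.2.** *Let $\alpha$ and $\nu$ be probability measures of bounded support, with $\alpha$ log-concave. Suppose that $\mathrm{KL}(\alpha|F)+\mathrm{KL}(\nu|F)\le J$, where $0<J<\infty$.*

*(i) For every linear map $A$,*
$$\operatorname{tr}(A\Sigma_\nu A^T)\ge\operatorname{tr}(A\Sigma_\alpha A^T)-6\sqrt J\,\|A\Sigma_\alpha A^T\|.$$

*(ii) For every integer $j\ge1$, fewer than $j$ eigenvalues of $\Sigma_\alpha^{-1/2}\Sigma_\nu\Sigma_\alpha^{-1/2}$ are less than $e^{-16J/j}/64$.*

Next, let $\xi(x,z)=-\log\omega(x,z)$, and for $L>0$ define

$$\mathcal C_L(z)=\Big\{x:\ \|x-z\|^2\le\int\|x-y\|^2\,d\nu(y)\ \text{ whenever }\mathrm{KL}(\nu|F)\le L\Big\}.\tag{3.3}$$

The term $\|x\|^2$ cancels from each constraint, so $\mathcal C_L(z)$ is closed and convex. It serves as a deterministic substitute for the Voronoi cell of $z$ in a sample of size $e^L$. The following lemma is the main step of the paper.

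**Lemma 3.3.** *There are absolute constants $L_0$ and $\beta\in(0,1/10]$, with $m=\beta^{-2}$ an integer, for which the following holds. Let $L\ge L_0$ and $z\in\mathbb R^d$, and let $V\subset\mathcal C_L(z)$ be compact and convex with $F(V)\ge e^{-L/8}$. If $\bar X$ is the average of $m$ independent points with distribution $F_V$, then*

$$E\,\xi(\bar X,z)>(1+\beta)L.\tag{3.4}$$

## 4. Proofs

### (a) Standard results

Log-concavity is preserved by products, by linear maps and by conditioning on convex sets. In finite dimension, a log-concave measure has a log-concave density on the affine hull of its support (Borell 1974).

A real log-concave variable of variance $s^2>0$ has density at most $1/s$, and exceeds its mean with probability at least $1/e$ (Lovász & Vempala 2007, §5). Any real variable with density at most $M$ has variance at least $1/(12M^2)$, and its mean distance from any fixed point is at least $1/(4M)$.

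Relative entropy is non-negative, does not increase under measurable maps, and satisfies

$$\int g\,d\nu\le\mathrm{KL}(\nu|F)+\log\int e^g\,dF.\tag{4.1}$$

For $K>0$ we write $K^+=(1+\sqrt K)^2$.

**Lemma 4.1.** *Let $F$ be log-concave on $\mathbb H$ and not a point mass, and let $x\in\mathbb H$. Every sphere has measure zero, so $\xi(x,X_1)$ is standard exponential. For $t>0$, the squared radius $q_x(t)$ of the ball about $x$ of measure $e^{-t}$ is well defined, and is decreasing and convex in $t$. Moreover,*

$$\mathrm{KL}(\nu|F)\le K\quad\Longrightarrow\quad\int\|x-y\|^2\,d\nu(y)\ge q_x(K^+).\tag{4.2}$$

*Proof.* The distribution function $G$ of $\|X_1-x\|^2$ is log-concave, because the squared norm is convex. Hence $G$ is continuous, except possibly at the left endpoint $s_0$ of its support.

The measure $F$ has no atoms, since otherwise every continuous linear functional would be a.s. constant. A jump of $G$ at $s_0$ would therefore give two disjoint compact subsets of positive measure in the sphere of radius $\sqrt{s_0}$ about $x$. Their midpoints would form a set of positive measure in the open ball, which is impossible.

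Thus $G$ is continuous, and $\log G$ is concave and strictly increasing where $0<G<1$. The assertions about $q_x$ follow by inversion.

Finally, apply (4.1) to $g=\theta\xi(x,\cdot)$ with $\theta=\sqrt K/(1+\sqrt K)$. This gives

$$\int\xi(x,y)\,d\nu(y)\le\theta^{-1}\big(K+\log(1+\sqrt K)\big)\le K^+.$$

Since $\|x-y\|^2=q_x(\xi(x,y))$ for almost every $y$, Jensen's inequality gives (4.2). ∎

### (b) Comparing covariances

*Proof of lemma 3.2.* Let $\nabla\varphi$ be the Brenier map from $\alpha$ to $\nu$. Since $\nu$ has bounded support, $\varphi$ can be taken convex and Lipschitz on $\mathbb R^d$. Let $X\sim\alpha$, and let $M=D^2\varphi(X)$ be the Alexandrov Hessian, with eigenvalues $s_1,\dots,s_d$. Let $\gamma$ be the distribution of $(X+\nabla\varphi(X))/2$.

By the change of variables theorem of McCann (1997), $\gamma$ has a density, and the differential entropies satisfy

$$\operatorname{ent}(\nu)=\operatorname{ent}(\alpha)+E\log\det M,\qquad\operatorname{ent}(\gamma)=\operatorname{ent}(\alpha)+E\log\det\frac{I+M}2.$$

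They are finite, because the supports and the density of $F$ are bounded and $J<\infty$. Write that density as $e^{-w}$. Since $\mathrm{KL}(\gamma|F)\ge0$ and $w$ is convex,

$$\operatorname{ent}(\gamma)\le\int w\,d\gamma\le\frac12\int w\,d\alpha+\frac12\int w\,d\nu\le\frac{\operatorname{ent}(\alpha)+\operatorname{ent}(\nu)+J}2.$$

Therefore

$$E\sum_i\log\frac{1+s_i}{2\sqrt{s_i}}\le\frac J2,\tag{4.3}$$

and every term of the sum is non-negative.

Let $\tau=\tau(X)$ be given by theorem 3.1 with $A=I$. Apply (3.1) to the gradients of mollifications of $\varphi$. These gradients converge boundedly almost everywhere, and the Hessians are positive semidefinite and converge almost everywhere to the Alexandrov Hessian. By Fatou's lemma,

$$E\,(X-b_\alpha)\cdot(\nabla\varphi(X)-b_\nu)\ge E\operatorname{tr}(\tau M).\tag{4.4}$$

For (i), we may replace all three measures by their images in the range of $A$, so it suffices to take $A=I$. For $0<s\le1$,

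$$\log\frac{1+s}{2\sqrt s}=-\frac12\log\Big(1-\Big(\frac{1-s}{1+s}\Big)^2\Big)\ge\frac{(1-s)^2}8.$$

By (4.3), the positive part of $I-M$ satisfies $E\|(I-M)_+\|^2\le4J$. As $\tau\succeq0$, it follows from (3.2) that

$$E\operatorname{tr}(\tau M)\ge\operatorname{tr}\Sigma_\alpha-E\operatorname{tr}\big(\tau(I-M)_+\big)\ge\operatorname{tr}\Sigma_\alpha-\sqrt{8J}\,\|\Sigma_\alpha\|.$$

The left side of (4.4) is at most $(\operatorname{tr}\Sigma_\alpha+\operatorname{tr}\Sigma_\nu)/2$. Since $2\sqrt8<6$, this proves (i).

Suppose that (ii) fails. After a linear map onto $\mathbb R^j$, we then have $\Sigma_\alpha=I_j$ and $\operatorname{tr}\Sigma_\nu<je^{-16J/j}/64$. We apply (4.3) and (4.4) in $\mathbb R^j$.

Let $s=e^{-8J/j}/4$, and let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue less than $s$. Each such eigenvalue contributes at least $4J/j$ to the sum in (4.3), so $E\operatorname{rank}\Pi\le j/8$. Hence

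$$E\operatorname{tr}(\tau M)\ge s\,E\operatorname{tr}\big(\tau(I-\Pi)\big)\ge s\big(j-\sqrt{2j}\,\sqrt{j/8}\big)=sj/2.$$

The left side of (4.4) is at most $(j\operatorname{tr}\Sigma_\nu)^{1/2}$. Thus $\operatorname{tr}\Sigma_\nu\ge s^2j/4=je^{-16J/j}/64$, a contradiction. ∎

### (c) Points that attract a large set

*Proof of lemma 3.3.* Suppose that $E\xi(\bar X,z)\le(1+\beta)L$, where $\beta\le1/10$ and $L$ is large in terms of $\beta$ only. We show that $\beta$ is then at least a positive absolute constant. Choosing $\beta$ smaller than this constant proves the lemma.

Translate so that $F_V$ has barycentre $0$. Let $\Sigma$ be its covariance matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and set $\lambda_i=0$ for $i>d$. Define

$$r=\lfloor L/32\rfloor,\quad T_0=\sum_{i\le r}\lambda_i,\quad T_1=\sum_{i>r}\lambda_i,\quad D^2=\sum_i\min(\lambda_i,\lambda_r)^2,\quad\Delta=D\sqrt L.$$

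Let $Q$ project onto the eigenvectors with index greater than $r$. Then $\operatorname{tr}(Q\Sigma Q)=T_1$ and $\|Q\Sigma Q\|\le D$.

**Step 1: balls about the barycentre.** Put $u(t)=q_0(t)-T_1$. We claim that

$$-9\Delta\le u(t)\le T_0\qquad(L/4\le t\le2L).\tag{4.5}$$

The upper bound is (4.2) with $\nu=F_V$, since $(L/8)^+\le L/4$. For the lower bound, let $\nu$ be $F$ conditioned on the ball about $0$ of measure $e^{-t}$. Then $q_0(t)\ge\operatorname{tr}(Q\Sigma_\nu Q)$, and lemma 3.2(i) applies with $\alpha=F_V$, $A=Q$ and $J=17L/8$.

By convexity, $u$ decreases no faster beyond $L/2$ than its average rate on $[L/4,L/2]$. Writing $u_*=u((1+2\beta)L)$, we obtain

$$u((1-\beta)L)-u_*\le12\beta\,(T_0+9\Delta).\tag{4.6}$$

**Step 2: a lower bound on $\|z\|$.** Given $\bar X$, draw $W$ from $F$ conditioned on $B(\bar X,\|\bar X-z\|)$. Since $\|\bar X-W\|\le\|\bar X-z\|$ and $E\bar X=0$,

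$$\|z\|^2\ge E\|W\|^2-2E\,\bar X\cdot W.\tag{4.7}$$

Let $\bar F$ be the distribution of $\bar X$, which is log-concave. The distribution of $(\bar X,W)$ has bounded support, and its entropy relative to $\bar F\otimes F$ is $E\xi(\bar X,z)\le(1+\beta)L$. The same bound holds for the entropy of the distribution of $W$ relative to $F$. Since $((1+\beta)L)^+\le(1+2\beta)L$, it follows from (4.2) that

$$M:=E\|W\|^2-T_1\ge u_*.$$

Now apply lemma 3.2(i) in $\mathbb R^{2d}$. Take the reference measure $\bar F\otimes F$, the measure $\alpha=\bar F\otimes F_V$, the distribution of $(\bar X,W)$ as $\nu$, and the map $(x,w)\mapsto Q(w-\sqrt m\,x)$. Under $\alpha$ the image has covariance $2Q\Sigma Q$, and we may take $J=5L/4$. Hence

$$E\|W-\sqrt m\,\bar X\|^2\ge2T_1-14\Delta.$$

The left side equals $(M+T_1)+(T_0+T_1)-2\sqrt m\,E\,\bar X\cdot W$. Therefore $2E\,\bar X\cdot W\le\beta(M+T_0+14\Delta)$. Substituting in (4.7), and using $M\ge u_*$ and $u_*\le T_0$, we get

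$$\|z\|^2-T_1\ge(1-\beta)u_*-\beta(T_0+14\Delta)\ge u_*-\beta(2T_0+14\Delta).\tag{4.8}$$

**Step 3: the leading eigenvalues.** We cut $V$ repeatedly into convex pieces of equal measure. Let $Q'=I-Q$. For a piece $U$ with covariance $\Sigma_U$, choose the unit vector in the range of $Q'$ along which $F_U$ has the largest variance $s^2$. Then $s^2\ge\operatorname{tr}(Q'\Sigma_UQ')/r$. Cut $U$ at the median of this coordinate.

The variance of the two conditional means of the coordinate is the square of its mean distance from the median, so it is at least $s^2/16$. One round of cuts therefore multiplies the average of $\operatorname{tr}(Q'\Sigma_UQ')$ over the pieces by at most $1-1/(16r)$. After $32r$ rounds, this average is at most $T_0/4$. If $v$ denotes the average of $\|b_U\|^2$ over the barycentres $b_U$ of the final pieces, then $v\ge3T_0/4$.

Each final piece has $F(U)\ge e^{-L/8}2^{-32r}\ge e^{-L}$, and $b_U\in V\subset\mathcal C_L(z)$. Taking $x=b_U$ and $\nu=F_U$ in (3.3) gives $\|b_U-z\|^2\le\operatorname{tr}\Sigma_U$. On averaging over the pieces, we find $\|z\|^2+v\le T_0+T_1-v$, so

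$$\|z\|^2-T_1\le-T_0/2.$$

With (4.8), (4.5) and $\beta\le1/10$, this gives $T_0\le35\Delta$. In particular $D>0$, and hence $\lambda_r>0$. Inserting $T_0\le35\Delta$ in (4.6) and (4.8) yields

$$q_0((1-\beta)L)-\|z\|^2\le612\,\beta\Delta.\tag{4.9}$$

**Step 4: tilting towards $x$.** Let $\nu_0$ be $F$ conditioned on the ball about $0$ of measure $e^{-(1-\beta)L}$, and let $b$ be its barycentre. Define

$$\Lambda(\theta)=\log\int e^{\theta\cdot(y-b)}\,d\nu_0(y),\qquad d\nu_\theta(y)=e^{\theta\cdot(y-b)-\Lambda(\theta)}\,d\nu_0(y).$$

The function $\Lambda$ is convex and non-negative. The measure $\nu_\theta$ has barycentre $b+\nabla\Lambda(\theta)$ and covariance $D^2\Lambda(\theta)$. Moreover,

$$K(\theta):=\mathrm{KL}(\nu_\theta|\nu_0)=\theta\cdot\nabla\Lambda(\theta)-\Lambda(\theta),\qquad\mathrm{KL}(\nu_\theta|F)=K(\theta)+(1-\beta)L.$$

Let $G=\{x\in V:x\cdot(b-z)\ge0\}$. This set is convex, and $F_V(G)\ge1/e>1/3$. If $x\in G$ and $K(\theta)\le\beta L$, we may use $\nu_\theta$ in (3.3). This gives

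$$\|z\|^2-2x\cdot z\le q_0((1-\beta)L)-2x\cdot\big(b+\nabla\Lambda(\theta)\big),$$

so $x\cdot\nabla\Lambda(\theta)\le306\,\beta\Delta$ by (4.9).

Put $t=L/(612\Delta)$. For $x\in G$ and $0\le s\le t$, we have shown that

$$K(sx)\le\beta L\quad\Longrightarrow\quad K(sx)+\Lambda(sx)=s\,x\cdot\nabla\Lambda(sx)\le\beta L/2.$$

As $K(sx)$ is continuous in $s$ and vanishes at $s=0$, it follows that

$$K(tx)\le\beta L/2\quad\text{and}\quad\Lambda(tx)\le\beta L/2\qquad\text{for all }x\in G.\tag{4.10}$$

**Step 5: the curvature of $\Lambda$.** In the eigenbasis of $\Sigma$, let $A$ be the diagonal matrix with entries $\min(\lambda_i,\lambda_r)/\sqrt{\lambda_i}$. It is invertible, and because $r\lambda_r^2\le D^2$,

$$\operatorname{tr}(A\Sigma A)=D^2,\qquad\|A\Sigma A\|^2\le\lambda_r^2D^2\le D^4/r.\tag{4.11}$$

Let $X\sim F_G$, with barycentre $g$ and covariance $\Sigma_G$, and let $\tau=\tau(X)$ be given by theorem 3.1 for this $A$. Since $F_G\le3F_V$, the one-dimensional bounds of §4a give

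$$\Sigma/108\preceq\Sigma_G\preceq3\Sigma.\tag{4.12}$$

The point $X'=(X+g)/2$ lies in $G$. By (4.10), convexity and (3.1),

$$\frac{\beta L}2\ge E\big(\Lambda(tX)-\Lambda(tX')\big)\ge\frac t2E\,(X-g)\cdot\nabla\Lambda(tX')=\frac{t^2}4E\operatorname{tr}\big(\tau\,\Sigma_{\nu_{tX'}}\big).\tag{4.13}$$

Let $j=\lfloor10^{-6}r\rfloor$, so that $j\ge10^{-8}L$ for large $L$. By (4.10), lemma 3.2(ii) applies to $\alpha=F_V$ and $\nu=\nu_{tX'}$ with $J=2L$. It gives

$$\Sigma_{\nu_{tX'}}\succeq\varepsilon_0\,\Sigma^{1/2}(I-\Pi)\Sigma^{1/2},$$

where $\Pi$ is an orthogonal projection of rank less than $j$, depending on $X$. The constant $\varepsilon_0>0$ is absolute and does not depend on $\beta$.

For $N\succeq0$, let $\operatorname{tr}_j N$ be the sum of all but the $j-1$ largest eigenvalues of $N$. Then $\operatorname{tr}(N(I-\Pi))\ge\operatorname{tr}_jN$. Also, no eigenvalue increases when $N$ is multiplied on both sides by the symmetric contraction $A\Sigma^{-1/2}$. Taking $N=\Sigma^{1/2}\tau\Sigma^{1/2}$, we obtain

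$$\operatorname{tr}\big(\tau\,\Sigma_{\nu_{tX'}}\big)\ge\varepsilon_0\operatorname{tr}_j(A\tau A)\ge\varepsilon_0\big(\operatorname{tr}(A\tau A)-\sqrt j\,\|A\tau A\|\big).$$

By (3.2), (4.11) and (4.12), the expectation of the right side is at least

$$\varepsilon_0D^2\big(1/108-\sqrt{18j/r}\,\big)\ge\varepsilon_0D^2/200.$$

Since $t^2D^2=L/612^2$, inequality (4.13) now gives $\beta\ge\varepsilon_0/(400\cdot612^2)$. This is the required lower bound. ∎

### (d) Intersections of balls

*Proof of theorem 1.3.* First let $F$ be log-concave on $\mathbb R^d$. By passing to the affine hull of its support, we may assume that it has a density. It suffices to consider $t$ below an absolute constant.

Define $L$ by $L^+=\log(1/t)$. If $\omega(x,z)\le t$, then $\|x-z\|^2\le q_x(L^+)$, so $x\in\mathcal C_L(z)$ by (4.2). Hence $p_t(z)\le F(\mathcal C_L(z))$.

Let $\eta=\beta/(4m)$ and $\theta=(1+3\beta/4)/(1+\beta)$, and define

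$$\Psi(z)=\int\exp\Big(\theta\,\xi\Big(\frac{x_1+\dots+x_m}m,\,z\Big)\Big)\,dF(x_1)\cdots dF(x_m).$$

By lemma 4.1 and Fubini's theorem, $\int\Psi\,dF=1/(1-\theta)$.

If $p_t(z)>e^{-\eta L}$, then $\mathcal C_L(z)$ contains a compact convex set $V$ with $F(V)\ge e^{-\eta L}$. Restrict the integral defining $\Psi(z)$ to $V^m$. Jensen's inequality and lemma 3.3 give

$$\Psi(z)\ge e^{-m\eta L}e^{\theta(1+\beta)L}=e^{(1+\beta/2)L}.$$

By Markov's inequality, $F\{p_t>e^{-\eta L}\}\le Ce^{-(1+\beta/2)L}$. Since $p_t\le1$ and $\int p_t\,dF=t$,

$$\int p_t^2\,dF\le te^{-\eta L}+Ce^{-(1+\beta/2)L}.$$

As $L/\log(1/t)\to1$ when $t\to0$, this proves (1.6) with $a=1$ and $c_0=\eta/2$.

If $\mathbb H$ is infinite-dimensional, let $\omega_d$ be defined as in (1.5), with distances computed from the first $d$ coordinates in an orthonormal basis. Spheres have measure zero, so $\omega_d\to\omega$ pointwise. By Fatou's lemma and the finite-dimensional case,

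$$\int p_t^2\,dF\le\liminf_{d\to\infty}P\big(\omega_d(X_1,X_3)\le2t,\ \omega_d(X_2,X_3)\le2t\big)\le Ct^{1+c_0}.$$

Finally, under (1.2) we have $p_t\le a\,p^0_{at}$, where $p^0$ is defined from $F_0$. Thus $\int p_t^2\,dF\le Ca^3(at)^{1+c_0}$, which gives (1.6). ∎

### (e) An upper bound on $\operatorname{var}(H_n)$

**Lemma 4.2.** *If $F$ satisfies $\mathrm{LC}(a)$ and $n\ge k+3$, then $EN_{1,n}^2\le Ca^5kn(k/n)^{c_0}$, with $C$ absolute.*

*Proof.* By symmetry, $EN_{1,n}=k$ and $EN_{1,n}(N_{1,n}-1)=(n-1)(n-2)\pi$, where $\pi$ is the probability that $X_3$ is among the $k$ nearest neighbours of both $X_1$ and $X_2$.

On this event, each of the balls $B(X_i,\|X_i-X_3\|)$, $i=1,2$, contains fewer than $k$ of the points $X_4,\dots,X_n$. Let $U$ be the $k$th smallest of $n-3$ independent uniform variables on $[0,1]$, independent of the sample. Considering the ball of larger measure and using theorem 1.3, we get

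$$\pi\le P\big(\max_{i=1,2}\omega(X_i,X_3)\le U\big)\le Ca^5EU^{1+c_0}\le Ca^5(k/n)^{1+c_0},$$

because $EU^2=k(k+1)/((n-2)(n-1))$. The lemma follows. ∎

*Proof of theorem 1.2.* Let $g_i=h_{i,n}-\mu_n$ and $s=(Eg_1^4)^{1/4}$. Let $g_i'$ be the value of $g_i$ when $Z_n$ is replaced by an independent copy $Z_n'$. Let $\mathcal A$ consist of $n$ and of all indices that have $n$ among their $k$ nearest neighbour indices in at least one of the two samples. Then $g_i=g_i'$ for $i\notin\mathcal A$.

By the Efron–Stein inequality (Efron & Stein 1981; Steele 1986), the symmetry between the two samples, and Hölder's inequality,

$$\operatorname{var}(nH_n)\le2n\,E\Big(|\mathcal A|\sum_{i\in\mathcal A}g_i^2\Big)\le2n\,\big(E|\mathcal A|^4\big)^{1/3}\Big(E\sum_{i\in\mathcal A}|g_i|^3\Big)^{2/3}.\tag{4.14}$$

Lemma 4.2 gives $E|\mathcal A|^4\le n^2E|\mathcal A|^2\le Ca^5kn^3(k/n)^{c_0}$.

In the last sum of (4.14), the index $n$ and the indices that have $n$ as a neighbour in the original sample contribute $(k+1)E|g_1|^3$ in expectation, by symmetry. For any other $i\in\mathcal A$, the point $X_n'$ lies in the original $k$-nearest neighbour ball of $X_i$. The measure $\omega_i$ of this ball has the beta distribution with parameters $k$ and $n-k$. These indices therefore contribute at most

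$$nE(|g_1|^3\omega_1)\le ns^3(E\omega_1^4)^{1/4}\le4ks^3.$$

Substitution in (4.14) gives $\operatorname{var}(nH_n)\le Ca^{5/3}kn^2(k/n)^{c_0/3}s^2$. ∎

### (f) Strong convergence

*Proof of theorem 1.1.* In this proof, $C$ depends only on $k$, $a$ and $\kappa$. Let $b=\lceil9/c_0\rceil$, and consider the block $u\le n\le v$ with $u=j^b$ and $v=(j+1)^b$. We take $j$ large in terms of $k$ and $\kappa$. Then $v-u\le Cv/j$ and $v^{-c_0/3}\le j^{-3}$.

We first compare moments within the block. Let $e_n=(E(h_{1,n}-h_{1,v})^2)^{1/2}$, which bounds both $|\mu_n-\mu_v|$ and $|\sigma_n-\sigma_v|$. The two variables differ with probability at most $k(v-n)/(v-1)\le C/j$. By Hölder's inequality and the kurtosis bound,

$$e_n\le Cj^{-1/4}\big(\sigma_n+\sigma_v+|\mu_n-\mu_v|\big)\le Cj^{-1/4}(\sigma_v+e_n).$$

Hence

$$|\mu_n-\mu_v|+|\sigma_n-\sigma_v|\le Cj^{-1/4}\sigma_v.\tag{4.15}$$

Put $g_{i,n}=(h_{i,n}-\mu_v)/\sigma_v$, so that $Eg_{i,n}^4\le C$. For $i\le v$, let $g_i^*$ be the maximum of $|g_{i,n}|$ over $\max(u,i)\le n\le v$. The value of $g_{i,n}$ changes at time $n$ only if $X_n$ becomes one of the $k$ nearest neighbours of $X_i$. By symmetry,

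$$E(g_i^*)^4\le C+\sum_{n=u+1}^v\frac k{n-1}Eg_{1,n}^4\le C.\tag{4.16}$$

Let $\mathcal B$ consist of the indices in $(u,v]$ and of those that have such an index among their $k$ nearest neighbour indices at time $v$. Then $|\mathcal B|\le v-u+\sum_{\ell>u}N_{\ell,v}$. The variables $N_{\ell,v}$ are exchangeable with constant sum $kv$, so their covariances are non-positive. By lemma 4.2,

$$\operatorname{var}\Big(\sum_{\ell>u}N_{\ell,v}\Big)\le(v-u)EN_{1,v}^2\le Cv^2j^{-4}.$$

This bound, (4.16) and theorem 1.2 show that, outside an event of probability at most $Cj^{-2}$,

$$|\mathcal B|\le Cv/j,\qquad\sum_{i\le v}(g_i^*)^4\le vj^2,\qquad\Big|\sum_{i\le v}g_{i,v}\Big|\le vj^{-1/4}.$$

When these three inequalities hold, every $n$ in the block satisfies

$$\Big|\sum_{i\le n}g_{i,n}-\sum_{i\le v}g_{i,v}\Big|\le2\sum_{i\in\mathcal B}g_i^*\le2|\mathcal B|^{3/4}(vj^2)^{1/4}\le Cvj^{-1/4}.$$

By (4.15), it follows that $|H_n-\mu_n|\le C\sigma_nj^{-1/4}$ throughout the block. Summing the exceptional probabilities over the blocks that meet $[n_0,\infty)$ proves (1.3) with $c=1/(4b)$. Bounded values of $n_0$ are covered by increasing $C$.

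If instead $Eh_{1,n}^4\le\kappa$, Hölder's inequality gives $e_n\le Cj^{-1/4}$ directly, and the same argument applies to $g_{i,n}=h_{i,n}-\mu_v$. ∎

### (g) Lower bounds

*Proof of proposition 1.4.* Averaging over the signs gives $\operatorname{var}(H_n)=n^{-2}E\sum_jN_{j,n}^2$.

For (i) we use a Gaussian limit of the kind studied by Newman *et al.* (1983). Let each point consist of $d$ independent copies of a centred log-concave vector $X$ with covariance $\Sigma$. Fix $n$ and let $d\to\infty$. By the multivariate central limit theorem, the nearest neighbour graph converges in distribution to the graph in which $i$ selects the index $j\ne i$ that minimizes

$$A_j-2G_{ij}.\tag{4.17}$$

Here the $A_j$ and the $G_{ij}=G_{ji}$ are independent centred normal variables, with variances $s^2=\operatorname{var}\|X\|^2$ and $\|\Sigma\|^2$ respectively. The scores (4.17) that indices 1 and 2 assign to index 3 have correlation $\rho=s^2/(s^2+4\|\Sigma\|^2)$.

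Both of these scores lie below their $1/(4n)$ quantile with probability $n^{-2/(1+\rho)-o(1)}$. Independently of this event, all the other scores assigned by 1 and 2 exceed that quantile with probability at least $1/2$. Hence

$$\liminf_{d\to\infty}\operatorname{var}(H_n)\ge n^{1-2/(1+\rho)-o(1)}.$$

For a centred standard exponential variable, $s^2=8$ and $\|\Sigma\|=1$. Thus $\rho=2/3$, which proves (i).

For (ii), take an equal mixture of $N(0,4I_d)$ on the first $d$ coordinates and $N(0,I_d)$ on the last $d$ coordinates. As $d\to\infty$, squared distances are $(8+o(1))d$ in probability within the first component and $(5+o(1))d$ between the components. The two supports are orthogonal. So whenever the second component is represented, with probability tending to one every point of the first selects the point of least norm in the second. If $M$ is binomial with parameters $n$ and $1/2$, then for $n\ge4$,

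$$\liminf_{d\to\infty}\operatorname{var}(H_n)\ge n^{-2}E\big(M^2 1_{\{M<n\}}\big)=\frac14+\frac1{4n}-2^{-n}\ge\frac14.\qquad∎$$

The limit (4.17) also explains the role of §3. If $s^2/\|\Sigma\|^2$ could be arbitrarily large, then for any fixed $n$, with probability arbitrarily close to one, all other indices would select the one with least $A_j$. This would contradict theorem 1.2. That theorem therefore implies $\operatorname{var}\|X\|^2\le C\|\Sigma\|^2$ for all centred log-concave $X$, which for $\Sigma=I$ is the thin-shell theorem.

## 5. Conclusion

For Euclidean distance, a sampling distribution satisfying $\mathrm{LC}(a)$ and summands of bounded kurtosis, the sample size needed for a $k$-nearest neighbour statistic to settle near its mean has a bound that does not involve the dimension. Hubs do occur in such samples, and they rule out a uniform variance of order $1/n$. However, no hub attracts more than a polynomially small fraction of the points, except on an event of polynomially small probability.

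The result has three limitations. It concerns fluctuations about $\mu_n$, and does not remove the dimension from the bias of an estimator. The exponent supplied by the proof is far too small for numerical use, and the best uniform variance exponent, which lies in $(0,1/5]$, remains to be found. Finally, the convexity of the set (3.3) relies on the inner product, and we do not know whether the theorems hold for $l^p$ distances with $p\ne2$.

## Appendix A. The Stein kernel

*Proof of theorem 3.1.* If $\tau'$ is a kernel for $AX$, then $A^{-1}\tau'(Ax)A^{-T}$ is a kernel for $X$. We may therefore assume that $A=I$, and also that $b_\alpha=0$. The identity $E\tau=\Sigma_\alpha$ follows from (3.1) with $\Phi$ linear.

Suppose first that $\alpha$ has density $e^{-w}$ on a bounded open convex set $K$, where $w$ is convex and smooth, and $w$ and all its derivatives are bounded. There is then a smooth convex function $\psi$ on $\mathbb R^d$ such that $e^{-\psi}$ is a probability density and $\nabla\psi$ is a diffeomorphism onto $K$ that carries this density to $\alpha$ (Berman & Berndtsson 2013; Cordero-Erausquin & Klartag 2015). Its Hessian $H=D^2\psi$ is bounded (Klartag 2014, theorem 1). Integration by parts against $e^{-\psi}$ gives (3.1) with $\tau=H\circ(\nabla\psi)^{-1}$.

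Below, expectations are taken under $e^{-\psi}$, subscripts denote derivatives, $H^{ab}$ are the entries of $H^{-1}$, and repeated indices are summed. The change of variables formula reads $\log\det H=-\psi+w(\nabla\psi)$. Differentiating it once shows that

$$\mathcal Lf:=H^{ab}f_{ab}-w_a(\nabla\psi)f_a=e^{\psi}\partial_a\big(e^{-\psi}H^{ab}f_b\big).$$

Differentiating it twice gives

$$\mathcal L\psi_{ij}=-\psi_{ij}+(H\,D^2w\,H)_{ij}+H^{ac}H^{be}\psi_{abi}\psi_{cej}.\tag{A1}$$

Let $S=\|H\|^2$ and $G=H^{ab}\psi_{ija}\psi_{ijb}$. At any given point, choose an orthonormal basis in which $H$ is diagonal, with entries $h_i$. The tensor $\psi_{ijl}$ is symmetric, and $h_i^2+h_j^2+h_l^2\ge h_ih_j+h_jh_l+h_lh_i$. Hence

$$\psi_{ij}H^{ac}H^{be}\psi_{abi}\psi_{cej}=\sum_{i,j,l}\frac{h_i\psi_{ijl}^2}{h_jh_l}\ge\sum_{i,j,l}\frac{\psi_{ijl}^2}{h_i}=G.$$

Since $D^2w\succeq0$, equation (A1) now yields

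$$\tfrac12\mathcal LS=\psi_{ij}\mathcal L\psi_{ij}+G\ge2G-S.\tag{A2}$$

To integrate (A2), note that $\mathcal L\psi=d-\nabla w(\nabla\psi)\cdot\nabla\psi$ is bounded and that the sublevel sets of $\psi$ are compact. As $R\to\infty$,

$$E\big(H^{ab}\psi_a\psi_b1_{\{\psi<R\}}\big)=E\big((R-\psi)_+\mathcal L\psi\big)=O(R).$$

Let $\chi_R=\chi(\psi/R)$, where $\chi$ is smooth with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. The chain rule gives $E|\mathcal L\chi_R|=O(1/R)$. Since $S$ is bounded, $E(\chi_R\mathcal LS)=E(S\mathcal L\chi_R)\to0$. Thus $2EG\le ES$, by (A2) and Fatou's lemma.

The inequality of Brascamp & Lieb (1976) states that $\operatorname{var}f\le E(H^{ab}f_af_b)$. Applying it to each entry of $H$ gives

$$ES-\|\Sigma_\alpha\|^2\le EG\le ES/2,$$

which is (3.2).

For general $\alpha$, convolve with a small Gaussian, condition on a large ball and recentre. This produces vectors $X^{(\ell)}$ of the preceding type that converge to $X$ in distribution, together with their second moments. Their kernels $\tau^{(\ell)}(X^{(\ell)})$ are bounded in $L^2$, so the pairs $(X^{(\ell)},\tau^{(\ell)}(X^{(\ell)}))$ converge in distribution along a subsequence to a pair $(X,\tau^*)$. Identity (3.1) passes to the limit by uniform integrability, and (3.2) by Fatou's lemma. We take $\tau(X)=E(\tau^*\mid X)$. ∎
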